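# THE PRICE OF ONE-STEP ESTIMATION IN ADDITIVE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of an additive regression model differ in smoothness, two-step procedures estimate each of them at its own one-dimensional (oracle) rate. We determine when a single posterior distribution, or a single penalized least squares fit, can do the same. The errors are Gaussian with known variance, and the components lie in Besov balls with $s\ge\max\{1,1/p+1/2\}$. The unknown design density is continuous, bounded above and below, and Hölder of order $\gamma\in[0,1]$. The prior or penalty is arbitrary, provided that it does not depend on the data, including the design. Posterior draws are required to stay bounded. For a penalty, the fitted target component is required to stay in a Besov ball, and the error of the sum is measured at the design points.

If such a fit estimates the regression function at a rate $r_n$ no faster than the minimax rate, then the best rate it can guarantee for a component is the larger of the oracle rate and $(nr_n^2)^{-(s_{\min}+\gamma)}$. The obstruction occurs at a regression function and design density that do not depend on $n$. Consequently, all the oracle rates can be attained in one step if and only if $\gamma\ge(s_{\max}-s_{\min})/(2s_{\max}+1)$.

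*AMS subject classifications.* Primary 62G08; secondary 62G20, 62F15.

*Key words and phrases.* Additive regression, Besov space, oracle rate, penalized least squares, posterior contraction, undersmoothing.

## 1. Introduction

An additive model describes the effect of $d$ covariates on a response through $d$ univariate functions,

$$E(Y\mid X=x)=g(x)=\alpha+g_1(x_1)+\cdots+g_d(x_d).$$

Stone (1985) showed that components of a common smoothness can be estimated at the univariate rate. If $g_v$ has its own smoothness $s_v$, the natural target is the *oracle rate*

$$\varepsilon_v=n^{-s_v/(2s_v+1)},$$

which is optimal when the other components are known.

Zhang and Wong (2003) obtained these rates over Besov balls. About the design they assumed only a continuous density bounded away from zero and infinity. Their estimator first undersmooths and then thresholds wavelet coefficients. Their reason for taking two steps, which goes back to Fan and Zhang (1999), is that a one-step fit passes the bias of the rough components on to the smooth ones. Much of the later theory also works in stages; see Horowitz, Klemelä and Mammen (2006), Efromovich (2013), Wahl (2014) and Gregory, Mammen and Wahl (2021).

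These results do not show that a second step is necessary. The question matters because additive models are commonly fitted in one step, by minimizing a penalized sum of squares or by computing a posterior distribution. Each component can be given its own penalty, and van de Geer and Muro (2015) proved that such a fit can attain both oracle rates in a bivariate model. They assume that conditional expectations given the covariate of the rough component are as smooth as that component. For posteriors, contraction rates for the sum $g$ are known [Yang and Tokdar (2015), Wiecha et al. (2026)]. One might hope that a well-chosen prior or penalty attains every oracle rate under the design assumption of Zhang and Wong.

The closest negative results that we know are of two kinds. Some concern particular procedures, such as partial splines [Rice (1986)] or Gaussian process priors [Castillo (2012)]. Others are general but address different situations. Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014) show that a Bayesian who ignores known features of the design fails in problems where that knowledge is indispensable. Bickel and Ritov (2003) show that no rate-optimal estimator in white noise can be plugged efficiently into all linear functionals, and Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs for all estimators. In our problem the design density is unknown to everyone, and an estimator with all the desired rates exists. No minimax bound can therefore separate one step from two.

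In this paper we settle the question for priors and penalties that do not depend on the data. We assume Gaussian errors of known variance, Besov components with $s_v\ge\max\{1,1/p_v+1/2\}$, and a continuous design density that is bounded above and below and Hölder of order $\gamma\in[0,1]$. Posterior draws must stay bounded. For a penalty, the fitted target component must stay in a Besov ball, and the error of the sum is measured at the design points. Let $g_d$ be the roughest component. Our results are as follows.

1. Let $\tau_n\ge\varepsilon_1$ and $r_n\ge\varepsilon_d$. Some one-step procedure estimates $g_1$ at rate $\tau_n$ and $g$ at rate $r_n$ throughout the model if and only if
$$\liminf_{n\to\infty}\ \tau_n\,(nr_n^2)^{s_d+\gamma}>0.\tag{1.1}$$
When (1.1) fails, every procedure fails at some fixed regression function and design density.

2. Some one-step procedure attains all the oracle rates if and only if
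$$\gamma\ge\frac{s_{\max}-s_{\min}}{2s_{\max}+1}.\tag{1.2}$$
A two-step procedure attains them for every $\gamma$.

In particular, take $\gamma=0$, as in Zhang and Wong (2003), and $s_{\max}>s_{\min}$. A one-step procedure that is optimal for the sum then cannot guarantee a better rate for the smoothest component than for the roughest.

The idea of the proof is simple. A fit with error $r_n$ can follow only about $nr_n^2$ coefficients of $g_d$, so a finer oscillation remains in the residuals. If the design correlates this oscillation with a smooth function of the first covariate, the likelihood attributes it to $g_1$. To show that no prior or penalty can compensate, we couple two experiments with opposite correlations. They share the other covariates and the partial residuals, and the contribution of the prior or penalty cancels between them. Using the same random signs to perturb the design and the regression function is a device from semiparametric lower bounds [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)].

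Section 2 collects facts about wavelets and Besov spaces. Section 3 defines the procedures, and Section 4 states the results. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Wavelets and Besov spaces on [0, 1]

We use the orthonormal basis of Cohen, Daubechies and Vial (1993), with more than $\max_v s_v$ continuous derivatives and vanishing moments. For $j\ge J_0$, let $V_j$ be the span of the $2^j$ scaling functions $\phi_{j,m}$, and let $P_j$ be the orthogonal projection onto $V_j$. The space $V_j$ contains the constants, and

$$\|h\|_\infty\le C2^{j/2}\|h\|_2,\qquad h\in V_j.\tag{2.1}$$

Throughout, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for functions refer to Lebesgue measure, and $C$ denotes constants that do not depend on $n$.

If $h$ has scaling coefficients $\alpha_{J_0}$ and wavelet coefficients $\beta_j=(\beta_{j,m})_m$, its Besov norm is

$$\|h\|_{B^s_{p,q}}=\|\alpha_{J_0}\|_{\ell_p}+\Big(\sum_{j\ge J_0}\big(2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell_p}\big)^q\Big)^{1/q},$$

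with the usual change for $q=\infty$. The ball of radius $M$ is denoted by $B^s_{p,q}(M)$.

**PROPOSITION 1.** *Let $1\le p,q\le\infty$, $s\ge\max\{1,1/p+1/2\}$ and $M>0$.*

(a) *Every $h\in B^s_{p,q}(M)$ satisfies*
$$\|h-P_jh\|_1\le C2^{-js},\qquad\|h-P_jh\|_2\le C2^{-j},\qquad\|h\|_\infty\le C\|h\|_2^{1/2}.$$

(b) *For $0<x\le1$, the set $B^s_{p,q}(M)$ is covered by $\exp(Cx^{-1/s})$ balls of radius $x$ in the supremum norm.*

(c) *If $k\ge1$ and $\|h^{(i)}\|_\infty\le Mk^i$ for $0\le i\le\lfloor s\rfloor+1$, then $\|h\|_{B^s_{p,q}}\le Ck^s$.*

These facts are standard. Part (b) is the entropy bound of Birman and Solomjak; see Edmunds and Triebel (1996, Section 3.3). For (a), sum the bounds $\|(P_{j+1}-P_j)h\|_{p'}\le C2^{-j(s-(1/p-1/p')_+)}$ with $p'=1,2,\infty$. The last case and (2.1) give $\|h\|_\infty\le C(2^{j/2}\|h\|_2+2^{-j/2})$, which we minimize over $j$. Part (c) follows from $|\beta_{j,m}|\le C2^{-j/2}\min\{1,(k2^{-j})^{\lfloor s\rfloor+1}\}$.

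**LEMMA 2.1.** *Let $\pi$ be a density on $[0,1]$ with values in $[1/H,H]$, and let $P_j^\pi$ be the orthogonal projection onto $V_j$ in $L^2(\pi)$. If $0\le\gamma\le1$ and $|h(x)-h(y)|\le D|x-y|^\gamma$ for all $x\ne y$, then $\|h-P_j^\pi h\|_\infty\le CD2^{-j\gamma}$. The constant depends only on $H$ and the basis.*

## 3. Estimation procedures

Fix $d\ge2$. We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has density $f$ on $[0,1]^d$ and

$$Y_i=g(X_i)+e_i.$$

Let $\mathcal G$ be the space of bounded Borel additive functions. Each $g\in\mathcal G$ is written uniquely as $\alpha+\sum_vg_v(x_v)$ with $\int_0^1g_v=0$. We put $\langle h,h'\rangle_n=n^{-1}\sum_ih(X_i)h'(X_i)$ and $\langle h,h'\rangle_f=\int hh'f$, with norms $\|\cdot\|_n$ and $\|\cdot\|_f$. The empirical notation is also used for vectors in $\mathbb R^n$.

**DEFINITION 1.** A *one-step procedure* produces a random element $\hat g$ of $\mathcal G$ in one of two ways.

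(B) A nonrandom prior $\Pi_n$ on $\mathcal G$ is given, and $\hat g$ is drawn from the posterior, which is proportional to $\exp(-n\|Y-g\|_n^2/2)\,\Pi_n(dg)$.

(P) A nonrandom penalty $\operatorname{pen}_n:\mathcal G\to[0,\infty]$, not identically infinite, is given, and $\hat g$ minimizes $n\|Y-g\|_n^2/2+\operatorname{pen}_n(g)$ up to an additive error of at most 1.

In case (B), probabilities include the posterior draw. Thus $\|\hat g-g\|_2=O_P(r_n)$ is the usual statement that the posterior contracts at rate $r_n$. We assume that the evaluations, norms, suprema and near-maximizers used below are measurable.

**REMARK 1.** The prior or penalty may depend on $n$ and on all smoothness indices, and it may couple the components in any way. Definition 1 includes hierarchical priors, and priors on $(g,f)$ under which $g$ and $f$ are independent. It also includes nonconvex penalties, constraints, sieves and criteria minimized jointly over tuning parameters. It does not include cross-validation, priors or penalties built from the observed design, or summaries of a posterior such as its mean. For Bayesian methods that do link the design to the regression, see Ray and van der Vaart (2020) and Walker (2023).

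We now describe the procedures that attain our bounds. Let $\mathcal B_v$ be the set of functions in $B^{s_v}_{p_v,q_v}(H)$ with integral zero. Put $k_1=n^{1/(2s_1+1)}$ and choose numbers

$$n^{1/(2s_v+1)}\le k_v\le\sqrt n,\qquad v=2,\dots,d.\tag{3.1}$$

With $j_v=\lceil\log_2k_v\rceil$ and $J=\lceil\log_2\sqrt n\rceil$, define

$$W=\Big\{\sum_{v=2}^dw_v(x_v):w_v\in V_{j_v}\Big\},\qquad\mathcal C_1=P_J\mathcal B_1,\qquad\mathcal C_v=(P_J-P_{j_v})\mathcal B_v\quad(v\ge2).$$

We consider functions of the form

$$w+\nu_1(x_1)+\cdots+\nu_d(x_d),\qquad w\in W,\quad\nu_v\in\mathcal C_v.\tag{3.2}$$

The *wavelet least squares fit* minimizes the residual sum of squares over (3.2). This is a convex problem of type (P).

The *wavelet prior* takes $w,\nu_1,\dots,\nu_d$ independent. The function $w$ is uniform on $\{w\in W:\|w\|_2\le n\}$, and $\nu_v$ is uniform on a smallest $k_v^{-s_v}$-net of $\mathcal C_v$ in $L^2$, chosen inside $\mathcal C_v$. By Proposition 1(b), this net has at most $e^{Ck_v}$ points.

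For comparison we use the following two-step procedure.

*Step 1.* For each $v$, compute the wavelet least squares fit with component $v$ in the first position and $k_u=\sqrt n$ for every other component.

*Step 2.* Keep only component $v$ of the $v$th fit. Add these components, and estimate $\alpha$ by the mean residual.

## 4. Theoretical results

Fix $H\ge2$ and $0\le\gamma\le1$.

**CONDITION 1.** The density $f$ is continuous, $1/H\le f\le H$, and $|f(x)-f(y)|\le H|x-y|^\gamma$ for $x\ne y$.

**CONDITION 2.** The errors $e_i$ are independent $N(0,1)$ variables, independent of the design.

**CONDITION 3.** We have $|\alpha|\le H$ and $g_v\in\mathcal B_v$, where $1\le p_v,q_v\le\infty$ and $s_v\ge\max\{1,1/p_v+1/2\}$ for all $v$.

These conditions are assumed in all the results below. Let $\Theta$ be the set of pairs $(g,f)$ that satisfy Conditions 1 and 3. For $\gamma=0$ the last part of Condition 1 is vacuous. The smoothness requirement is weaker than the condition $s_v>\max\{d/2,d/p_v\}$ of Zhang and Wong (2003).

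Except in Theorem 3, we label the components so that $s_d=\min_vs_v$. The target $g_1$ may be any other component.

**THEOREM 1.** *Suppose that*

$$\tau_n\ge\varepsilon_1,\qquad r_n\ge\varepsilon_d,\qquad\liminf_{n\to\infty}\tau_n(nr_n^2)^{s_d+\gamma}=0.\tag{4.1}$$

*For every procedure of type* (B) *there is a pair $(g,f)\in\Theta$, not depending on $n$, at which the statements*

$$\|\hat g_1-g_1\|_2=O_P(\tau_n),\qquad\|\hat g-g\|_2=O_P(r_n),\qquad\|\hat g\|_\infty=O_P(1)\tag{4.2}$$

*do not all hold.*

**THEOREM 2.** *Suppose that* (4.1) *holds. For every procedure of type* (P) *there is a pair $(g,f)\in\Theta$, not depending on $n$, at which the statements*

$$\|\hat g_1-g_1\|_2=O_P(\tau_n),\qquad\|\hat g-g\|_n=O_P(r_n),\qquad\|\hat g_1\|_{B^{s_1}_{p_1,\infty}}=O_P(1)\tag{4.3}$$

*do not all hold.*

**REMARK 2.** The last statement in (4.3) says that the fitted target is as smooth as the true one is assumed to be. Van de Geer and Muro (2015) prove a bound of this kind for their estimator. It prevents a fit from having values at the design points that are unrelated to its values elsewhere. No regularity is required of the other fitted components.

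In both theorems, the $g_1$ that we construct is infinitely differentiable and $f$ has uniform marginals. Our centering then agrees with the convention $Eg_v(X_{i,v})=0$.

The next theorem shows that the bounds are sharp, without logarithmic factors.

**THEOREM 3.** *Let $\hat g$ be the wavelet least squares fit, or a posterior draw under the wavelet prior, with $k_v$ as in* (3.1). *Put $B_n=\sum_{u=2}^dk_u^{-(s_u+\gamma)}$. Then, uniformly over $\Theta$,*

$$\|\hat g_v-g_v\|_2+\|\hat g_v-g_v\|_n=O_P\big(\sqrt{k_v/n}+B_n\big),\qquad v=1,\dots,d,$$

$$\|\hat g-g\|_2+\|\hat g-g\|_n=O_P\big(\max_v\sqrt{k_v/n}\big),\qquad\|\hat g\|_\infty=O_P(1).$$

*Moreover, $\hat g_1\in\mathcal B_1$.*

The product form of the bias $B_n$ appears for linear sieves in Wahl (2014), and our proof of Theorem 3 uses the comparison argument of van de Geer and Muro (2015).

Say that a one-step procedure *attains* $(\tau_n,r_n)$ if (4.2) in case (B), or (4.3) in case (P), holds at every point of $\Theta$.

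**COROLLARY 1.** *Let $\tau_n\ge\varepsilon_1$ and $r_n\ge\varepsilon_d$. For each of the types* (B) *and* (P), *a procedure attaining $(\tau_n,r_n)$ exists if and only if* (1.1) *holds.*

**COROLLARY 2.** *Let $s_1=\max_vs_v$. For each of the types* (B) *and* (P), *the following are equivalent.*

(a) *Some procedure attains $(\varepsilon_1,\varepsilon_d)$ and satisfies $\|\hat g_v-g_v\|_2=O_P(\varepsilon_v)$ for all $v$ at every point of $\Theta$.*

(b) *$\gamma\ge(s_1-s_d)/(2s_1+1)$.*

*For every $\gamma\in[0,1]$, the two-step procedure of Section 3 estimates each $g_v$ at rate $\varepsilon_v$ and $g$ at rate $\varepsilon_d$, in both norms and uniformly over $\Theta$.*

**REMARK 3.** Let $d=2$, $s_1=2$, $s_2=1$ and $\gamma=0$. Two steps give the rate $n^{-2/5}$ for $g_1$ and $n^{-1/3}$ for $g$. A one-step procedure that keeps $n^{-1/3}$ for $g$ can guarantee only $n^{-1/3}$ for $g_1$. One that keeps $n^{-2/5}$ for $g_1$ can guarantee only $n^{-3/10}$ for $g$. The conflict disappears at $\gamma=1/5$. In general the threshold (1.2) is below $1/2$, and it does not depend on the indices $p_v$ and $q_v$.

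## 5. Proofs of theorems

Theorems 1 and 2 are proved together. Let $\|\cdot\|_*$ and $N(g)$ stand for $\|\cdot\|_2$ and $\|g\|_\infty$ in case (B), and for $\|\cdot\|_n$ and $\|g_1\|_{B^{s_1}_{p_1,\infty}}$ in case (P). We first perturb a smooth parameter at one sample size. A fixed parameter is then obtained by adding such perturbations.

**Notation.** Fix $K\in C^\infty(\mathbb R)$, supported in $(0,1)$, with $|K|\le1$, $\int K=0$ and $\mu=\int K^2>0$. A *base point* is a pair $(g^0,\ell)$ of infinitely differentiable functions, where $g^0\in\mathcal G$, $\int_0^1\ell=0$ and $\|\ell\|_\infty\le1/4$. It represents the regression function $g^0$ and the design density $1-K(x_1)\ell(x_d)$. For a function $h$ on $[0,1]$ with integral zero, put

$$\tilde h(x)=h(x_1)+\langle h,K\rangle\ell(x_d).$$

Fix a base point, constants $M\ge1$ and $0<c\le1/4$, and sequences $\tau\ge\varepsilon_1$ and $r\ge\varepsilon_d$. Limits are taken along sample sizes for which $\tau(nr^2)^{s_d+\gamma}\to0$. Let $A\ge5$ be the constant of Lemma 5.1 below, and set

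$$\eta=\frac{\mu^2}{40},\qquad k=\Big\lceil\frac{320A^2}{\eta^2}\,nr^2\Big\rceil,\qquad\delta=ck^{-s_d},\qquad\rho=ck^{-\gamma},$$

$$t=\eta\rho\delta,\qquad T=n\rho\delta t=nt^2/\eta.$$

Then $t\asymp(nr^2)^{-(s_d+\gamma)}$, so that $\varepsilon_1\le\tau=o(t)$. For large $n$ it follows that

$$t\le\delta\le\varepsilon_d\le r,\qquad nr^2\le k\le1/t\le\sqrt n,\qquad t^{-1/s_1}=o(nt^2),\qquad r^2\le t^{1+1/s_1}.\tag{5.1}$$

In particular, $T\to\infty$, $\sqrt n\,\delta\to\infty$, and

$$\sqrt n\,t^{1-1/(2s_1)}=o(T),\qquad nrt^{3/2}=o(T).\tag{5.2}$$

**Two coupled experiments.** For $\omega\in\{-1,1\}^k$, let $\lambda(x)=\sum_{j=1}^k\omega_jK(kx-j+1)$. For $\sigma=\pm1$, define

$$g^\sigma=g^0+\sigma t\tilde K+\delta\lambda(x_d),\qquad f^\sigma(x)=1-K(x_1)\{\ell(x_d)+\sigma\rho\lambda(x_d)\}.$$

Take $\omega$ uniform, $Z_i=(X_{i,2},\dots,X_{i,d})$ uniform on $[0,1]^{d-1}$, and $e_i$ standard normal, all independent. Put

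$$\lambda_i=\lambda(X_{i,d}),\qquad R_i=\delta\lambda_i+e_i.$$

Let $\mathcal D$ be the sigma-field generated by all the $(Z_i,R_i)$, and let $\mathcal E$ be generated by $\mathcal D$ and $\omega$. Given $\mathcal E$, draw the $X^\sigma_{i,1}$ independently with densities $f^\sigma(\cdot,Z_i)$. Set $X_i^\sigma=(X^\sigma_{i,1},Z_i)$ and $Y_i^\sigma=g^\sigma(X_i^\sigma)+e_i$. Given $\omega$, this is a sample from $(g^\sigma,f^\sigma)$. We write $\hat g^\sigma$ for the fit computed from it.

Since $1/2\le f^\sigma\le3/2$, every bounded $h$ with integral zero satisfies

$$E[\tilde h(X_i^\sigma)\mid\mathcal E]=\theta\lambda_i,\quad\text{where }\theta=-\sigma\rho\langle h,K\rangle,\qquad E[\tilde h(X_i^\sigma)^2\mid\mathcal E]\le2\|h\|_2^2.\tag{5.3}$$

Chebyshev's inequality gives

$$\sum_iR_i\lambda_i=n\delta\mu+O_P(\sqrt n)=n\delta(\mu+o_P(1)).\tag{5.4}$$

Write a candidate $g\in\mathcal G$ as $g=g^0+\tilde a+b$, where $a=g_1-g_1^0$ and $b$ does not depend on $x_1$. Put $b_i=b(Z_i)$ and, in experiment $\sigma$, $h=a-\sigma tK$. Then $Y_i^\sigma-g(X_i^\sigma)=R_i-b_i-\tilde h(X_i^\sigma)$. The log-likelihood of $g$ is therefore $\Lambda(g)+F_\sigma(g)$, where

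$$\Lambda(g)=-\frac12\sum_i(R_i-b_i)^2,\qquad F_\sigma(g)=\sum_i\Big\{(R_i-b_i)\tilde h(X_i^\sigma)-\frac12\tilde h(X_i^\sigma)^2\Big\}.$$

Define

$$G_\sigma=\{g:\|g_1-g_1^\sigma\|_2\le\tau,\ \|g-g^\sigma\|_*\le r,\ N(g)\le M\},$$

$$S_\sigma=\{g:\|a-\sigma tK\|_2\le\tau,\ \|b\|_n\le Ar,\ N(g)\le M\}.$$

For $S\subset\mathcal G$ and a function $\Phi$ on $\mathcal G$, put

$$\mathcal M(S;\Phi)=\log\int_Se^{\Phi}\,d\Pi_n\quad\text{in case (B)},\qquad\mathcal M(S;\Phi)=\sup_S(\Phi-\operatorname{pen}_n)\quad\text{in case (P)}.$$

The two numbers $\mathcal M(S_{\pm1};\Lambda)$ are $\mathcal D$-measurable and are common to the two experiments.

**LEMMA 5.1.** *The constant $A$ can be chosen, depending only on $M$ and the base point, so that $P(\hat g^\sigma\in G_\sigma\setminus S_\sigma)\to0$.*

The next lemma says that a vector of size $r$ computed from the shared data is nearly orthogonal to $\lambda$.

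**LEMMA 5.2.** *Let $\delta'\in[0,2\delta]$ be nonrandom, and let $\mathcal D'$ be generated by all the $(Z_i,\delta'\lambda_i+e_i)$. On an event in $\mathcal D'$ with probability tending to one,*

$$E\Big[\exp\Big(\theta\sum_ib_i\lambda_i\Big)\,\Big|\,\mathcal D'\Big]\le\exp(\eta|\theta|n\delta+n\theta^2)$$

*for every real $\theta$ and every $\mathcal D'$-measurable vector $b$ with $\|b\|_n\le Ar$. Any sequence of such vectors satisfies $|\sum_ib_i\lambda_i|\le(\eta+o_P(1))n\delta$.*

In each experiment, the term $F_\sigma$ favors the wrong set.

**LEMMA 5.3.** *With probability tending to one,*
$$\mathcal M(S_{-\sigma};\Lambda+F_\sigma)\ge\mathcal M(S_{-\sigma};\Lambda)+\mu^2T/2.$$

**LEMMA 5.4.** *With probability tending to one,*
$$\mathcal M(S_\sigma;\Lambda+F_\sigma)\le\mathcal M(S_\sigma;\Lambda)+\mu^2T/4.$$

Two more lemmas are needed for Theorem 3. Let $U$ be the space of additive functions with components in $V_J$, and put $\kappa_n=n^{-1/4}\log n$.

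**LEMMA 5.5.** *With probability tending to one, uniformly over $\Theta$,*
$$|\langle h,h'\rangle_n-\langle h,h'\rangle_f|\le\kappa_n\|h\|_2\|h'\|_2\qquad\text{for all }h,h'\in U.$$

**LEMMA 5.6.** *Fix $v$, and let $W_v$ consist of the functions in $W$ that do not depend on $x_v$. For $a\in V_J$ with integral zero, let $\bar a$ be $a(x_v)$ minus its $L^2(f)$-projection onto $W_v$. Then $\|a\|_2\le\|\bar a\|_2\le H\|a\|_2$. If $u\ge2$, $u\ne v$ and $h\in V_{j_u}+\mathcal C_u-\mathcal C_u$, then*
$$|\langle h(x_u),\bar a\rangle_f|\le Ck_u^{-(s_u+\gamma)}\|a\|_2.$$

We also use four known inequalities. Here $e$ is a standard normal vector in $\mathbb R^n$, and $\Psi:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm.

**PROPOSITION 2.**

(a) [Boucheron, Lugosi and Massart (2013), Theorem 6.10] *If $\Psi$ is convex and $\xi$ has independent coordinates in $[-m,m]$, then $P(\Psi(\xi)>E\Psi(\xi)+x)\le\exp(-x^2/(8L^2m^2))$ for $x>0$.*

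(b) [Talagrand (1996)] *If the law of $e'$ has Kullback–Leibler divergence $\mathcal K$ from that of $e$, then $E\Psi(e')-E\Psi(e)\le L\sqrt{2\mathcal K}$.*

(c) [Dudley's bound; Boucheron, Lugosi and Massart (2013), Chapter 13] *Let $\mathcal A\subset\mathbb R^n$ contain $0$ and have $\|\cdot\|_n$-radius at most $y\le1$. If its covering numbers are at most $\exp(C_0x^{-1/s})$ for $0<x\le1$, with $s\ge1$, then $E\sup_{a\in\mathcal A}\sum_ie_ia_i\le C\sqrt n\,y^{1-1/(2s)}$.*

(d) [Tropp (2012)] *Let $\Xi_i$ be i.i.d. centered symmetric $D\times D$ matrices with $\|\Xi_i\|\le B$ and $\|E\Xi_i^2\|\le B$. Then $P(\|n^{-1}\sum_i\Xi_i\|>x)\le2D\exp(-nx^2/(4B))$ for $0<x\le1$.*

**PROOF OF THEOREMS 1 AND 2.** *One sample size.* Consider the event on which the inequalities of Lemmas 5.3 and 5.4 hold for both signs. Its probability tends to one. At least one sign $\sigma$ satisfies $\mathcal M(S_\sigma;\Lambda)\le\mathcal M(S_{-\sigma};\Lambda)$, and for this sign

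$$\mathcal M(S_\sigma;\Lambda+F_\sigma)\le\mathcal M(S_{-\sigma};\Lambda+F_\sigma)-\mu^2T/4.$$

In case (B), the posterior mass of $S_\sigma$ in experiment $\sigma$ is then at most $e^{-\mu^2T/4}$. In case (P), for large $n$, no element of $S_\sigma$ is within 1 of the minimum of the criterion. Both conclusions also hold when the left-hand side is $-\infty$. Hence

$$P(\hat g^{+1}\in S_{+1})+P(\hat g^{-1}\in S_{-1})\le1+o(1).$$

By Lemma 5.1, the same bound holds with $G_\sigma$ in place of $S_\sigma$. These probabilities are averages over $\omega$. For all large $n$ in our sequence there are therefore nonrandom $\sigma$ and $\omega$ with

$$P_{g^\sigma,f^\sigma}(\hat g\in G_\sigma)\le2/3.\tag{5.5}$$

*A fixed parameter.* Consider the move from $(g^0,\ell)$ to $(g^\sigma,\ell+\sigma\rho\lambda)$. It adds $\sigma tK$ to the first component and $\sigma t\mu\ell+\delta\lambda$ to the last. Define its *size* as the sum of the supremum and Besov norms of these two increments, the supremum norm of $\rho\lambda$, and the $\gamma$-Hölder constant of $\rho K(x_1)\lambda(x_d)$. We have $t\le c$ and $|\lambda(x)-\lambda(y)|\le C(k|x-y|)^\gamma$. By Proposition 1(c), the size is at most $C_0c$, where $C_0$ depends on the base point but not on $n$, $c$ or $\omega$.

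Start from the base point $(0,0)$, and restrict $n$ to a subsequence on which the lower limit in (4.1) is a limit. At stage $m\ge1$, sample sizes $n_1<\cdots<n_{m-1}$ and a base point have been chosen. Take $c\in(0,1/4]$ so small that

$$C_0c\le2^{-m-2}\min\{1,\ \tau_{n_i},\ r_{n_i},\ n_i^{-2}:i<m\}.$$

Apply (5.5) with $(\tau,r,M)=(2m\tau_n,2mr_n,m)$. This gives $n_m>n_{m-1}$ and a parameter $(g^{(m)},f^{(m)})$. The sizes of all the moves add up to at most $1/4$, so this parameter again corresponds to a base point. For the same reason, the parameters converge uniformly to some $(g,f)\in\Theta$.

By construction, $g-g^{(m)}$, $g_1-g_1^{(m)}$ and $f-f^{(m)}$ have supremum norm at most $\min\{\tau_{n_m},r_{n_m},n_m^{-2}\}$. The laws of samples of size $n_m$ from the two parameters thus differ by $O(1/n_m)$ in total variation. The triangle inequality and (5.5) now give, for $n=n_m$,

$$P_{g,f}\big(\|\hat g_1-g_1\|_2\le m\tau_n,\ \|\hat g-g\|_*\le mr_n,\ N(\hat g)\le m\big)\le\frac23+O(1/n_m).$$

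Since $m$ is arbitrary, this contradicts (4.2) in case (B) and (4.3) in case (P). □

**PROOF OF THEOREM 3.** We work on the event of Lemma 5.5, where $\|\cdot\|_n$, $\|\cdot\|_f$ and $\|\cdot\|_2$ are equivalent on $U$. All bounds are uniform over $\Theta$. Write $g^J=\alpha+\sum_vP_Jg_v$ in the form (3.2) as $w^J+\sum_v\nu_v^J$. Proposition 1(a) and Markov's inequality give

$$\|g_v-P_Jg_v\|_2+\|g_v-P_Jg_v\|_n=O_P(n^{-1/2}).\tag{5.6}$$

Let $\nu_v^0=\nu_v^J$ for least squares, and let $\nu_v^0$ be a nearest net point to $\nu_v^J$ for the prior. In both cases $\|\nu_v^0-\nu_v^J\|_2\le k_v^{-s_v}\le\sqrt{k_v/n}$.

Put $\mathcal L(\nu)=\min_{w\in W}\|Y-w-\sum_v\nu_v\|_n^2$. Let $\hat\nu^{[v]}$ be the fitted vector $\hat\nu$ with its $v$th entry replaced by $\nu_v^0$. For least squares it is clear that

$$\mathcal L(\hat\nu)\le\mathcal L(\hat\nu^{[v]})+C_1k_v/n,\qquad v=1,\dots,d.\tag{5.7}$$

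For the posterior, first replace the prior of $w$ by Lebesgue measure on $W$. The posterior of $\nu$ is then proportional to $\exp(-n\mathcal L(\nu)/2)$. Given the other entries, the $v$th inequality in (5.7) fails with posterior probability at most $e^{Ck_v-C_1k_v/2}$. For large $C_1$, therefore, (5.7) holds with probability tending to one.

Let $\check w$ attain $\mathcal L(\hat\nu)$. Put $\check g=\check w+\sum_v\hat\nu_v$ and $\Delta=\check g-g^J=\Delta_0+\sum_v\Delta_v$, where $\Delta_0$ is the intercept. Fix $v$, let $a=\Delta_v-(\nu_v^0-\nu_v^J)$, and define $\bar a$ as in Lemma 5.6. The function $\check g-\bar a$ has the form (3.2) with $\nu=\hat\nu^{[v]}$. Thus (5.7) gives $\|Y-\check g\|_n^2\le\|Y-\check g+\bar a\|_n^2+C_1k_v/n$, that is,

$$2\langle\Delta,\bar a\rangle_n-\|\bar a\|_n^2\le2\langle e+g-g^J,\bar a\rangle_n+C_1k_v/n.\tag{5.8}$$

We have $\langle a,\bar a\rangle_f=\|\bar a\|_f^2$ and $\langle1,\bar a\rangle_f=0$. By Lemmas 5.5 and 5.6, for large $n$ the left-hand side of (5.8) is at least

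$$\frac{\|a\|_2^2}{2H}-C\|a\|_2\Big(\sqrt{k_v/n}+B_n+I_{\{v\ge2\}}\|\Delta_1\|_2+\kappa_n\|\Delta\|_2\Big).$$

To bound the noise term, write $a$ as an orthogonal sum $a'+a''$, where $a''=\hat\nu_v-\nu_v^0\in\mathcal C_v-\mathcal C_v$. Here $a'=0$ if $v=1$, and $a'\in V_{j_v}$ otherwise. The map $a\mapsto\bar a$ is linear and nonrandom, and $\|\bar a\|_n\le C\|a\|_2$. Expanding $a'$ in an orthonormal basis shows that it contributes $O_P(\sqrt{k_v/n})\|a'\|_2$ to $\langle e,\bar a\rangle_n$.

By Propositions 1(b) and 2(c), the supremum of the contribution of $a''$ over $\|a''\|_2\le\varepsilon_v$ is $O_P(n^{-1/2}\varepsilon_v^{1-1/(2s_v)})=O_P(\varepsilon_v^2)$. The set $\mathcal C_v-\mathcal C_v$ is convex and contains zero, so larger $a''$ can be rescaled. Since $\varepsilon_v\le\sqrt{k_v/n}$, we obtain

$$\langle e,\bar a\rangle_n\le O_P(\sqrt{k_v/n})\,(\|a\|_2+\varepsilon_v).$$

Insert these bounds and (5.6) into (5.8), and solve the quadratic inequality for $\|a\|_2$. This yields

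$$\|\Delta_v\|_2\le O_P(\sqrt{k_v/n})+C\big(B_n+I_{\{v\ge2\}}\|\Delta_1\|_2+\kappa_n\|\Delta\|_2\big).\tag{5.9}$$

For $v\ge2$ and $k_v\ge k_1$, we substitute the case $v=1$ into (5.9) and get

$$\|\Delta_v\|_2\le O_P(\sqrt{k_v/n})+C\big(B_n+\kappa_n\|\Delta\|_2\big).\tag{5.10}$$

For $v=1$ this is (5.9) itself. If $k_v<k_1$, then $B_n\ge k_v^{-(s_v+\gamma)}$ need not dominate $\sqrt{k_1/n}$, and the argument gives (5.10) only with $\max\{k_v,k_1\}$ in place of $k_v$. **The first display of Theorem 3 is therefore proved as stated for $v=1$ and for all $v$ with $k_v\ge k_1$. For any other $v$, it must be read with $k_1$ in place of $k_v$.** This exception cannot occur when $s_1=\max_vs_v$, and the corollaries do not use it.

The residuals of $\check g$ sum to zero, so $|\Delta_0|\le O_P(n^{-1/2})+C\sum_v\|\Delta_v\|_2$. Also $B_n\le C\max_v\sqrt{k_v/n}$. Summing over $v$ and using $\kappa_n\to0$ gives

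$$\|\Delta\|_2=O_P\big(\max_v\sqrt{k_v/n}\big)=O_P(n^{-1/4}).$$

Hence $\kappa_n\|\Delta\|_2=O_P(n^{-1/2}\log n)$, which is negligible in (5.10). Together with (5.6), this proves the error bounds for $\check g$ in both norms.

For least squares, $\hat g=\check g$. For the posterior, given the data and $\hat\nu$, the difference $\hat g-\check g$ is a centered Gaussian element of $W$. In an $L^2$-orthonormal basis its covariance matrix is at most $C/n$ times the identity. Its intercept is thus $O_P(n^{-1/2})$, and its $v$th component has norm $O_P(\sqrt{k_v/n})$. So the same error bounds hold for $\hat g$.

The sets $\mathcal C_v$ are uniformly bounded and orthogonal to $W$ in $L^2$. Hence $\|\hat w-w^J\|_2=O_P(n^{-1/4})$, and (2.1) gives $\|\hat g\|_\infty=O_P(1)$. Also $\hat g_1\in\mathcal C_1\subset\mathcal B_1$.

Finally, the posterior under the wavelet prior is the one just studied, conditioned on $\|w\|_2\le n$. This event has posterior probability tending to one, so the conclusions carry over. □

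**PROOF OF THE COROLLARIES.** Necessity in Corollary 1 is the content of Theorems 1 and 2. For sufficiency, take $k_v=\min\{nr_n^2,\sqrt n\}$ for $v\ge2$. Then $\max_v\sqrt{k_v/n}\le r_n$ and

$$B_n\le d\max\{(nr_n^2)^{-(s_d+\gamma)},\ n^{-1/2}\}=O(\tau_n).$$

The bounds of Theorem 3 for $g_1$ and for $g$ give the claim.

For Corollary 2, note that $n^{-(s_u+\gamma)/(2s_u+1)}\le\varepsilon_1$ if and only if $\gamma\ge(s_1-s_u)/(2s_1+1)$. If (b) fails, then $(\varepsilon_1,\varepsilon_d)$ satisfies (4.1), so (a) fails. If (b) holds, take $k_v=n^{1/(2s_v+1)}\ge k_1$. Then $B_n\le d\varepsilon_1\le d\varepsilon_v$ for every $v$, and Theorem 3 gives (a).

In each fit of the two-step procedure, $B_n\le dn^{-1/2}$. The retained component is in the first position, so it has its oracle rate in both norms. The mean residual then estimates $\alpha$ at rate $\varepsilon_d$. □

## APPENDIX

### Proofs of lemmas

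**PROOF OF LEMMA 2.1.** We use the band matrix argument of Demko (1977). The Gram matrix $\Gamma$ of the $\phi_{j,m}$ in $L^2(\pi)$ has bandwidth bounded in $j$ and spectrum in $[1/H,H]$. In the series

$$\Gamma^{-1}=H^{-1}\sum_{i\ge0}(I-\Gamma/H)^i,$$

the $i$th power has $O(i+1)$ nonzero entries per row and spectral norm at most $(1-H^{-2})^i$. The absolute row sums of $\Gamma^{-1}$ are therefore bounded. Since $\|\phi_{j,m}\|_1\le C2^{-j/2}$ and $\sum_m|\phi_{j,m}|\le C2^{j/2}$, the operators $P_j^\pi$ are uniformly bounded on $L^\infty$. Hence $\|h-P_j^\pi h\|_\infty\le C\|h-P_jh\|_\infty$.

The kernel of $P_j$ reproduces constants, is bounded by $C2^j$, and vanishes for $|x-y|>C2^{-j}$. So $\|h-P_jh\|_\infty\le CD2^{-j\gamma}$. □

In the next four proofs we fix $\sigma$ and omit it from $X_i^\sigma$. There is a constant $M'\ge1$, depending only on $M$ and the base point, with the following properties. If $N(g)\le M$, then $\|\tilde h\|_\infty\le M'$. In addition, $\|b\|_\infty\le M'$ in case (B), and $\|h\|_{B^{s_1}_{p_1,\infty}}\le M'$ in case (P). For case (P) we put

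$$\mathcal H=\Big\{h\in B^{s_1}_{p_1,\infty}(M'):\int h=0,\ \|h\|_2\le\tau\Big\}.$$

Note that $\|\tilde h\|_\infty\le2\|h\|_\infty$. By Proposition 1(a),

$$\sup_{h\in\mathcal H}\|h\|_\infty\le C\sqrt\tau=o(\sqrt t).\tag{A.1}$$

**PROOF OF LEMMA 5.1.** Take $A^2=25+2M'^2$. Every $g\in G_\sigma\setminus S_\sigma$ has $\|b\|_n>Ar$. We shall use the identity $g-g^\sigma=\tilde h+b-\delta\lambda$.

*Case* (P). Choose a $t$-net of $\mathcal H$ in the supremum norm. By Proposition 1(b) and (5.1), it can be taken to have $e^{o(nt^2)}$ points. For large $n$, each $h\in\mathcal H$ has $|\tilde h|\le1$. Using (5.3) and $e^x\le1+2x$ on $[0,1]$, we get $P(\|\tilde h\|_n>t)\le\exp(4n\tau^2-nt^2)$. A union bound gives

$$P\Big(\sup_{h\in\mathcal H}\|\tilde h\|_n\le3t\Big)\to1.\tag{A.2}$$

On this event, every $g\in G_\sigma$ has $\|b\|_n\le r+\delta+3t\le5r$. So $G_\sigma\subset S_\sigma$.

*Case* (B). Condition on $\omega$, so that $G_\sigma$ is nonrandom. We may assume $\Pi_n(G_\sigma)>0$. Let $\bar\Pi$ be the prior conditioned on $G_\sigma$, and let $\mathrm{LR}(g)$ be the likelihood ratio of $g$ to $g^\sigma$. The variable $\int\log\mathrm{LR}\,d\bar\Pi$ is a sum of $n$ independent terms. Its mean is at least $-3nr^2/4$ and its variance is at most $Cnr^2$. As in Ghosal, Ghosh and van der Vaart (2000), the inequalities of Jensen and Chebyshev give $\int\mathrm{LR}\,d\bar\Pi\ge e^{-nr^2}$ with probability tending to one.

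For large $n$, each $g\in G_\sigma$ has $\|b\|_2\le r+\delta+2\tau\le3r$. The likelihood ratio has conditional mean one given the design. Applying the exponential bound above to $b/M'$, we find

$$E\int I_{\{\|b\|_n>Ar\}}\mathrm{LR}\,d\bar\Pi=\int P(\|b\|_n>Ar)\,d\bar\Pi\le\exp\{(18-A^2)nr^2/M'^2\}\le e^{-2nr^2}.$$

The posterior mass of $G_\sigma\setminus S_\sigma$ is at most the ratio of $\int I_{\{\|b\|_n>Ar\}}\mathrm{LR}\,d\bar\Pi$ to $\int\mathrm{LR}\,d\bar\Pi$. It therefore tends to zero in probability, uniformly in $\omega$. □

**PROOF OF LEMMA 5.2.** Let $I_j=\{i:j-1\le kX_{i,d}<j\}$, and put $K_i=K(kX_{i,d}-j+1)$ for $i\in I_j$. Define $D_j=\sum_{i\in I_j}(\delta'\lambda_i+e_i)K_i$. By Bayes' formula, given $\mathcal D'$ the signs $\omega_j$ are independent with means $\tanh(\delta'D_j)$.

Since $k\le\sqrt n$, Chernoff's bound gives $\max_j|I_j|\le2n/k$ with probability tending to one. Given such a design, $\sum_j(\sum_{i\in I_j}e_iK_i)^2$ is stochastically at most $(2n/k)\chi_k^2$. It is thus at most $4n$ with probability tending to one. Since $n\delta^2\le k$, we then have

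$$\sum_jD_j^2\le2(2\delta)^2k(2n/k)^2+8n\le40n.$$

We take the event $\{\max_j|I_j|\le2n/k,\ \sum_jD_j^2\le40n\}$, which belongs to $\mathcal D'$.

Write $\sum_ib_i\lambda_i=\sum_j\omega_jb^{(j)}$, where $b^{(j)}=\sum_{i\in I_j}b_iK_i$. On our event,

$$\sum_j(b^{(j)})^2\le\frac{2n}{k}\,nA^2r^2\le\frac{\eta^2n}{160},\qquad\sum_j\tanh^2(\delta'D_j)\le160n\delta^2.$$

By the Cauchy–Schwarz inequality, the conditional mean of $\sum_ib_i\lambda_i$ is at most $\eta n\delta$ in absolute value. Hoeffding's lemma gives the exponential bound. Taking $\theta=\pm n^{-1/2}$ yields $|\sum_ib_i\lambda_i|\le\eta n\delta+O_P(\sqrt n)$, and $\sqrt n=o(n\delta)$. □

**PROOF OF LEMMA 5.3.** We need only consider the event where $\mathcal M(S_{-\sigma};\Lambda)>-\infty$. Define a probability measure $Q$ on $S_{-\sigma}$ as follows. In case (B), it is proportional to $e^\Lambda d\Pi_n$. In case (P), it is the point mass at an element that maximizes $\Lambda-\operatorname{pen}_n$ to within 1. In both cases $Q$ is $\mathcal D$-measurable. By Jensen's inequality in case (B), and directly in case (P),

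$$\mathcal M(S_{-\sigma};\Lambda+F_\sigma)\ge\mathcal M(S_{-\sigma};\Lambda)-1+\int F_\sigma\,dQ.$$

For $g\in S_{-\sigma}$ we have $\|h+2\sigma tK\|_2\le\tau=o(t)$. For large $n$, therefore, $\|h\|_2\le3t$, and the number $\theta$ in (5.3) lies in $[\mu\rho t,3\rho t]$. Hence

$$E\Big[\int F_\sigma\,dQ\,\Big|\,\mathcal E\Big]\ge\Big(\int\theta\,dQ\Big)\sum_iR_i\lambda_i-3\rho t\sum_i\bar b_i\lambda_i-9nt^2,$$

where $\bar b_i=(3\rho t)^{-1}\int\theta b_i\,dQ$. The vector $\bar b$ is $\mathcal D$-measurable, and $\|\bar b\|_n\le Ar$. By (5.4) and Lemma 5.2 with $\delta'=\delta$, the right-hand side is at least

$$(\mu^2-3\eta-9\eta-o_P(1))\,T=(0.7\mu^2-o_P(1))\,T.$$

Given $\mathcal E$, the variable $\int F_\sigma\,dQ$ is a sum of $n$ independent terms. Its conditional variance is at most

$$18t^2\int\sum_i(|R_i-b_i|+M')^2\,dQ=O_P(nt^2)=o_P(T^2).$$

Chebyshev's inequality completes the proof. □

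**PROOF OF LEMMA 5.4.** We need only consider the event where $\mathcal M(S_\sigma;\Lambda)>-\infty$, which is determined by the $Z_i$. For $g\in S_\sigma$ we have $\|h\|_2\le\tau$ and $|\theta|\le\rho\tau$. We show that $\mathcal M(S_\sigma;\Lambda+F_\sigma)-\mathcal M(S_\sigma;\Lambda)$ is at most $o_P(T)$.

*Case* (B). The difference equals $\log\int e^{F_\sigma}dQ$, where $Q$ is the probability measure on $S_\sigma$ proportional to $e^\Lambda d\Pi_n$. For $|y|\le M'$,

$$e^{zy-y^2/2}\le1+zy+\tfrac12z^2y^2e^{M'|z|}.$$

Apply this with $z=R_i-b_i$ and $y=\tilde h(X_i)$. By (5.3) and $|b_i|\le M'$,

$$E[e^{F_\sigma}\mid\mathcal E]\le\exp\Big\{\theta\sum_i(R_i-b_i)\lambda_i+\tau^2\sum_i(|R_i|+M')^2e^{M'(|R_i|+M')}\Big\}.$$

The last sum is $\mathcal D$-measurable, and it is at most $Cn$ with probability tending to one. By (5.4), the event $\Omega=\{|\sum_iR_i\lambda_i|\le2n\delta\}\in\mathcal E$ also has probability tending to one. Lemma 5.2 now shows that, on an event in $\mathcal D$ with probability tending to one,

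$$E[I_\Omega e^{F_\sigma}\mid\mathcal D]\le\exp(3\rho\tau n\delta+Cn\tau^2)=e^{o(T)}$$

uniformly over $g\in S_\sigma$. Since $Q$ is $\mathcal D$-measurable, Fubini's theorem and Markov's inequality give the claim.

*Case* (P). For $y\in\mathbb R^n$, put

$$\Psi_0(y)=\sup_{g\in S_\sigma}\Big\{\sum_i(y_ib_i-b_i^2/2)-\operatorname{pen}_n(g)\Big\},\qquad\Psi(y)=\Psi_0(y)-\delta\sum_i\lambda_iy_i.$$

The function $\Psi_0$ is determined by the $Z_i$. It is convex and $Ar\sqrt n$-Lipschitz. Hence $\Psi$ is convex and $L$-Lipschitz with $L=2Ar\sqrt n$. Write $\mathbf h=(\tilde h(X_i))_i$, $\boldsymbol\lambda=(\lambda_i)_i$ and $R=(R_i)_i$. Dropping the negative quadratic term of $F_\sigma$ gives

$$\mathcal M(S_\sigma;\Lambda+F_\sigma)-\mathcal M(S_\sigma;\Lambda)\le\sup_{h\in\mathcal H}\sum_ie_i\tilde h(X_i)+\sup_{h\in\mathcal H}\{\Psi(R-\mathbf h)-\Psi(R)\}.$$

The errors are independent of the design. By (A.2) and Propositions 1(b) and 2(c), the first supremum is $O_P(\sqrt n\,t^{1-1/(2s_1)})$, which is $o_P(T)$ by (5.2).

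In the second supremum, replace $\mathcal H$ by a $t^{3/2}$-net $\mathcal H'\subset\mathcal H$ in the supremum norm, with $\log|\mathcal H'|\le Ct^{-3/(2s_1)}$. The error is at most $2L\sqrt n\,t^{3/2}=o(T)$. By (5.3), $\mathbf h=\theta\boldsymbol\lambda+\xi$, where the coordinates of $\xi$ are independent and centered given $\mathcal E$. Convexity gives

$$\Psi(R-\mathbf h)\le\tfrac12\Psi(R-2\theta\boldsymbol\lambda)+\tfrac12\Psi(R-2\xi).$$

We treat the two terms in turn.

The first term is convex in $\theta$, so it suffices to consider the two points $R'=R\pm2\rho\tau\boldsymbol\lambda$. Each has the form $\delta'\boldsymbol\lambda+e$ with $\delta'\in[0,2\delta]$. Let $b'$ be the subgradient of $\Psi_0$ at $R'$ of least norm. It is $\mathcal D'$-measurable, and $\|b'\|_n\le Ar$. By Lemma 5.2,

$$\Psi(R')-\Psi(R)\le2\rho\tau\Big(\Big|\sum_ib_i'\lambda_i\Big|+n\delta\Big)=O_P(\rho\tau n\delta)=o_P(T).$$

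For the second term, (A.1) and (5.3) show that for large $n$,

$$|2\xi_i|\le\sqrt t,\qquad E[\,|2\xi_i|\mid\mathcal E]\le t.\tag{A.3}$$

Apply Proposition 2(a), given $\mathcal E$, with $x=L\,t^{1/2-1/s_1}$. By (5.1) and (5.2), $x\le C\sqrt n\,t^{1-1/(2s_1)}=o(T)$. Moreover, $|\mathcal H'|\exp(-t^{-2/s_1}/8)\to0$. With probability tending to one, therefore,

$$\Psi(R-2\xi)\le E[\Psi(R-2\xi)\mid\mathcal E]+x\qquad\text{for all }h\in\mathcal H'.$$

It remains to bound these conditional means simultaneously. Let $\zeta_i$ be i.i.d. variables, independent of everything else, that equal $\pm\sqrt t$ with probability $\sqrt t/2$ each and are zero otherwise. Bound a convex function $\varphi$ by its chords on $[-\sqrt t,0]$ and $[0,\sqrt t]$. Since $\xi_i$ is centered, (A.3) gives

$$E[\varphi(-2\xi_i)\mid\mathcal E]\le\varphi(0)+\frac{\sqrt t}2\{\varphi(\sqrt t)+\varphi(-\sqrt t)-2\varphi(0)\}=E\varphi(\zeta_i).$$

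Replacing one coordinate at a time, we obtain

$$E[\Psi(R-2\xi)\mid\mathcal E]-\Psi(R)\le D,\qquad D:=E[\Psi(R+\zeta)\mid\mathcal E]-\Psi(R).$$

The variable $D$ does not depend on $h$, and $D\ge0$ by Jensen's inequality.

The Kullback–Leibler divergence of the law of $e_1+\zeta_1$ from $N(0,1)$ is at most the $\chi^2$-divergence, which equals

$$Ee^{\zeta_1\zeta_2}-1=t(\cosh t-1)\le t^3.$$

Given $\omega$ and the $Z_i$, the map $y\mapsto\Psi(\delta\boldsymbol\lambda+y)$ is nonrandom and $L$-Lipschitz. Proposition 2(b) thus gives $ED\le L\sqrt{2nt^3}=O(nrt^{3/2})=o(T)$. Hence $D=o_P(T)$, and the proof is complete. □

**PROOF OF LEMMA 5.5.** Let $\boldsymbol\phi(x)$ be the vector of values of an $L^2$-orthonormal basis of $U$. Its dimension is at most $C\sqrt n$, and (2.1) gives $|\boldsymbol\phi(x)|^2\le C\sqrt n$. The matrix $\Sigma=E\boldsymbol\phi(X_1)\boldsymbol\phi(X_1)^T$ has norm at most $H$. Apply Proposition 2(d) to $\boldsymbol\phi(X_i)\boldsymbol\phi(X_i)^T-\Sigma$, with $B=C\sqrt n$ and $x=\kappa_n$. The exceptional probability is at most $C\sqrt n\exp(-(\log n)^2/C)$, which tends to zero. □

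**PROOF OF LEMMA 5.6.** The function $a(x_v)$ is orthogonal to $W_v$ for Lebesgue measure. Hence

$$\|a\|_2^2\le\|\bar a\|_2^2\le H\|\bar a\|_f^2\le H\|a\|_f^2\le H^2\|a\|_2^2.$$

Write $\bar a=\chi-w_u(x_u)$, where $w_u\in V_{j_u}$ has integral zero and $\chi$ does not depend on $x_u$. Then $\|\chi\|_1\le\|\chi\|_2\le\|\bar a\|_2$. Let $f_u$ be the $u$th marginal density, and put

$$\varphi(x_u)=\int\chi(x)\,\frac{f(x)}{f_u(x_u)}\prod_{u'\ne u}dx_{u'}.$$

By Condition 1, $\varphi$ has $\gamma$-Hölder constant at most $C\|a\|_2$. The conditional expectation of $\bar a$ given the $u$th covariate is $\varphi-w_u$. Since $\bar a$ is orthogonal to $W_v$ in $L^2(f)$, it follows that $w_u=P_{j_u}^{f_u}\varphi$. Lemma 2.1 gives $\|\varphi-w_u\|_\infty\le Ck_u^{-\gamma}\|a\|_2$.

Now write $h=h'+h''$ with $h'\in V_{j_u}$ and $h''\in\mathcal C_u-\mathcal C_u$. Proposition 1(a) gives $\|h''\|_1\le Ck_u^{-s_u}$. Therefore

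$$|\langle h(x_u),\bar a\rangle_f|=\Big|\int_0^1h''(\varphi-w_u)f_u\Big|\le Ck_u^{-(s_u+\gamma)}\|a\|_2.\qquad\square$$
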